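# Which Measures of Classifier Performance Can Be Directly Recovered in Positive-Unlabeled Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a classifier on labeled versus unlabeled data distorts its performance. For precision and for the area under the ROC curve (AUC), a formula converts the distorted value into the true one, given the class prior and the amount of label noise. We ask what other formulas of this kind exist. Assuming only continuity and a fixed chance level, we prove that every such formula is, up to a change of scale, the AUC formula, the precision formula, or the mirror image of the precision formula. Among summaries of the ROC curve with a nonzero linear term at chance, only functions of the AUC can be converted. We then settle the case of the area under the precision-recall curve. It has no conversion formula, except for clean labels at one particular prevalence. For concave ROC curves we find the exact interval of true values compatible with a reported value. We also show that two reported numbers determine the true area in closed form, and that one does not.

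## Introduction

The performance of a classifier is usually communicated as a single number. Scores and curves are often discarded, while the number is used for years to compare methods. It therefore matters whether a biased number can be corrected once the source of the bias has been quantified.

Positive-unlabeled learning is a standard source of such bias. The labeled sample stands in for the positives, although some of its members may be negative, and the unlabeled sample stands in for the negatives. Jain, White, and Radivojac (2017) describe two remedies. *Indirect conversion* corrects every point of the ROC curve and recomputes the measure. *Direct conversion* corrects the reported number itself. They give direct conversions for precision and the AUC, and remark that they know of none for the area under the precision-recall (pr-rc) curve, AUC-PR.

A small example shows the difficulty. Suppose that 10% of the population is positive, the labels are clean, and there are ten unlabeled examples for each labeled one. One classifier flags half of the positives and no negatives. Another flags all of the positives and one ninth of the negatives. Their true AUC-PR values are 0.601 and 0.500, but positive-unlabeled evaluation gives 0.329 and 0.333. The order is reversed, even with unlimited data.

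This paper determines when direct conversion is possible. Theorem 1 lists all conversion formulas, and Theorem 2 characterizes the AUC by its convertibility. Theorem 3 shows how much a reported AUC-PR says about the true one. Theorem 4 shows what should be reported to allow exact recovery.

## Problem formulation

Let $f_1$ and $f_0$ be the distributions of positive and negative examples. Unlabeled data follow $\alpha f_1+(1-\alpha)f_0$ and labeled data follow $\beta f_1+(1-\beta)f_0$, where $0\le\alpha<\beta\le1$. A fraction $c\in(0,1)$ of the data is labeled. All quantities in this paper are population quantities.

A classifier with false positive rate $\eta$ and true positive rate $\gamma$ has positive-unlabeled rates
$$\eta^{pu}=\alpha\gamma+(1-\alpha)\eta,\qquad \gamma^{pu}=\beta\gamma+(1-\beta)\eta. \tag{1}$$
We use $C$ for either a point $(\eta,\gamma)$ or a whole ROC curve, with ties interpolated linearly. We write $C[\alpha,\beta]$ for its image under the linear map (1), which has determinant $\beta-\alpha$. Repeated contamination amounts to passing to a subinterval:
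$$C[a,b][\alpha,\beta]=C[\,a+\alpha(b-a),\ a+\beta(b-a)\,]. \tag{2}$$
We call $C$ *uninformative* if it lies on the diagonal. Such a $C$ is fixed by (1), and every $C[a,a]$ is uninformative.

Let $\mathcal C$ be a family of points or curves that is closed under (1) for $0\le\alpha\le\beta\le1$. A *performance measure* is a function $M:\mathcal C\to\mathbb R$ with two properties:

1. For each $C$, the value $M(C[\alpha,\beta])$ is continuous on $0\le\alpha\le\beta\le1$.
2. All uninformative $C$ receive the same value, the chance level.

In Lemma 1 and Theorems 1 and 2 we subtract a constant so that the chance level is zero.

We call $M$ *convertible* if for every $\alpha<\beta$ there is a function $\Psi_{\alpha,\beta}$ such that
$$M(C)=\Psi_{\alpha,\beta}\big(M(C[\alpha,\beta])\big)\quad\text{for all }C\in\mathcal C .$$
The function $\Psi_{\alpha,\beta}$ need not be continuous, monotone, or one-to-one.

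Some measures, such as precision, also depend on the prevalence $\pi$ of positives, and we then write $M_\pi$. The reported value is $M_c(C[\alpha,\beta])$. Jain, White, and Radivojac (2017) take the true value at $\pi=\alpha$. The other common choice is the prevalence in the pooled data, $\bar\pi=c\beta+(1-c)\alpha$.

## Methods

If $M$ is convertible, so is any strictly increasing continuous function of $M$. Capped measures such as $\min(\mathrm{AUC},0.9)$ are convertible too. To account for both, we define a *scale* to be a continuous function $h$ on an interval $J\ni0$ with the following properties: $h(0)=0$, and for some $-\infty\le a<0<b\le\infty$, the function $h$ is strictly increasing on $J\cap[a,b]$ and constant on each of $J\cap(-\infty,a]$ and $J\cap[b,\infty)$.

### The case of symmetric contamination

We begin with $\alpha=1-\beta$, which identifies the natural units for a convertible measure. For $\lambda\in[0,1]$ let $C_\lambda=C[\frac{1-\lambda}2,\frac{1+\lambda}2]$, so that $(C_\lambda)_{\lambda'}=C_{\lambda\lambda'}$.

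**Lemma 1.** *If $M$ is convertible, then $M=h\circ D$, where $h$ is a scale and $D(C_\lambda)=\lambda D(C)$ for all $C$ and $\lambda$.*

*Proof.* Put $\varphi_C(\lambda)=M(C_\lambda)$. This function is continuous and vanishes at zero. For $\lambda,\lambda'>0$, convertibility gives
$$\varphi_C(\lambda)=\varphi_{C'}(\lambda')\ \Longrightarrow\ \varphi_C(t\lambda)=\varphi_{C'}(t\lambda')\quad\text{for }1\le t\le 1/\max(\lambda,\lambda'). \tag{3}$$

We first determine the shape of $\varphi=\varphi_C$. Suppose that it has a local extremum at $\lambda_0\in(0,1)$. Then it is not injective on any neighborhood of $\lambda_0$, so there are $a_n<b_n$ tending to $\lambda_0$ with $\varphi(a_n)=\varphi(b_n)$. By (3), $\varphi$ equals $\varphi(a_n)$ at all points $a_n(b_n/a_n)^j\le1$ with $j\ge0$. These grids become dense in $[\lambda_0,1]$, so $\varphi$ is constant there.

Now suppose that $\varphi(\lambda_1)=\varphi(\lambda_2)$ with $\lambda_1<\lambda_2$. By the previous paragraph, there is no extremum between these points with a different value. Hence $\varphi$ is constant on $[\lambda_1,\lambda_2]$, and then on $[\lambda_1,1]$. It follows that either $\varphi_C\equiv0$, or $\varphi_C$ is strictly monotone until it reaches $M(C)$ and is constant afterwards.

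Next we define $D$ where $M>0$. Fix $C^*$ with $M(C^*)>0$, and let $M(C)>0$. Each level $0<v<\min\{M(C),M(C^*)\}$ is attained by $\varphi_C$ at a unique point $\lambda(v)$, and by $\varphi_{C^*}$ at a unique point $\lambda^*(v)$. Apply (3) to these two points. As $t$ grows, the common value moves continuously from $v$ to $M(C)$ or $M(C^*)$, so it passes through every higher level in the stated range. Thus $\lambda^*(v)/\lambda(v)$ does not depend on $v$. Call this ratio $D(C)$.

By construction $D(C_\lambda)=\lambda D(C)$ for $\lambda>0$. If $D(C)=D(C')$, then $\varphi_C$ and $\varphi_{C'}$ agree at some positive point, and (3) gives $M(C)=M(C')$.

Where $M<0$, apply the same construction to $-M$ and give $D$ a negative sign. Where $M=0$, put $D=0$. Then $M=h\circ D$ for a function $h$ on the interval $D(\mathcal C)$. Since $h(\lambda D(C))=\varphi_C(\lambda)$, the shape of the functions $\varphi_C$ shows that $h$ is a scale. ∎

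### The case of (possibly) asymmetric contamination

In the units of Lemma 1, the remaining freedom in a conversion formula is one constant on each side of chance.

**Theorem 1.** *A performance measure $M$ is convertible if and only if $M=h\circ D$, where $h$ is a scale and, for all $C$ and all $\alpha<\beta$,*
$$D(C[\alpha,\beta])=\frac{(\beta-\alpha)\,D(C)}{1+\kappa\,(\alpha+\beta-1)\,D(C)},\qquad |\kappa D(C)|\le1. \tag{4}$$
*Here $\kappa$ is one constant on $\{D>0\}$ and one constant on $\{D<0\}$. After rescaling $D$ on each of these sets, $\kappa\in\{0,1,-1\}$.*

All three values occur, as substitution in (1) shows.

| $\kappa$ | Example of $D$ | Resulting formula |
|---|---|---|
| $0$ | $2\,\mathrm{AUC}-1$ | conversion of the AUC |
| $1$ | $(\gamma-\eta)/(\gamma+\eta)$ | conversion of precision |
| $-1$ | $(\gamma-\eta)/(2-\gamma-\eta)$ | conversion of negative predictive value |

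The last two rows use points of the open unit square. In the second row, the precision $\rho$ at prevalence $\pi$ satisfies $\frac{\rho}{1-\rho}=\frac{\pi}{1-\pi}\cdot\frac{1+D}{1-D}$. The third row is the second with the classes exchanged.

*Proof.* Suppose that (4) holds. Its denominator is at least $1-|\alpha+\beta-1|\ge\beta-\alpha$. So contamination preserves the sign of $D$, does not increase $|D|$, and acts on $D$ by a strictly increasing map.

Let $C[\alpha,\beta]$ and $C'[\alpha,\beta]$ have the same value of $M$. If they have the same value of $D$, then $D(C)=D(C')$. Otherwise their values of $D$ lie in the same flat piece of $h$, and so do $D(C)$ and $D(C')$. In both cases $M(C)=M(C')$, so $M$ is convertible.

Conversely, let $M$ be convertible, and take $h$ and $D$ from Lemma 1.

*Step 1: contamination preserves the sign of $M$.* Uninformative classifiers show that $\Psi_{\alpha,\beta}(0)=0$. By (2), if $M(C[a,b])\ne0$, then the same is true for every nondegenerate subinterval of $[a,b]$.

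By Lemma 1, the sign of $M(C[a,b])$ for $a<b$ depends only on the midpoint $v$ of the interval. Suppose that it is nonzero at $v$. Using the largest interval centered at $v$, we find that it is nonzero at every $v'$ with $|v'-v|<\min(v,1-v)$. Repeating this step covers $(0,1)$. Continuity then makes the sign constant.

*Step 2: reduction to one variable.* Let $M(C)>0$. By Step 1 and Lemma 1,
$$G_C(v)=\frac{2\varepsilon}{D(C[v-\varepsilon,v+\varepsilon])},\qquad 0<v<1,$$
is positive and does not depend on $\varepsilon\in(0,\min(v,1-v)]$.

Choose $\delta>0$ so that $h$ is defined and strictly increasing on $[0,\delta]$. When $0<M<h(\delta)$ we have $D=h^{-1}(M)$, with $h^{-1}$ continuous. Taking $\varepsilon$ small and fixed near any given $v$ therefore shows that $G_C$ is continuous.

*Step 3: the functions $G_C$ are affine, with a common slope.* Fix $0<p<q<1$. For $u>0$ and $v\in[p,q]$, put
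$$\varepsilon=uG_C(v),\qquad B=C[v-\varepsilon,v+3\varepsilon].$$
For small $u$, uniformly in $v$, the interval defining $B$ lies in $[0,1]$ and $D(B)=4\varepsilon/G_C(v+\varepsilon)<\delta$. Moreover $B[0,\frac12]=C[v-\varepsilon,v+\varepsilon]$ has $D=2u$. Hence
$$D(B)=h^{-1}\big(\Psi_{0,1/2}(h(2u))\big),$$
which depends on neither $C$ nor $v$. Writing $4u/D(B)=1+u\sigma(u)$, we obtain
$$G_C(v+\varepsilon)=G_C(v)+\sigma(u)\,\varepsilon .$$

Start at $v_0=p$ and iterate $v_{j+1}=v_j+uG_C(v_j)$ until the sequence first passes $q$. This takes finitely many steps, each of size $O(u)$. All the points $(v_j,G_C(v_j))$ lie on one line of slope $\sigma(u)$.

As $u\to0$, the last $v_j$ tends to $q$, so $\sigma(u)$ tends to $(G_C(q)-G_C(p))/(q-p)$. The $v_j$ become dense in $[p,q]$, so $G_C$ is affine there with this slope. Since $\sigma$ does not depend on $C$, $p$ or $q$, the slope is a single constant, which we call $2\kappa$.

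*Step 4: conclusion.* We have $G_C(\frac12)=1/D(C)$, and so $G_C(v)=1/D(C)+\kappa(2v-1)$. Setting $v=(\alpha+\beta)/2$ gives the formula in (4). Positivity of $G_C$ on $(0,1)$ gives $|\kappa D(C)|\le1$. The case $M<0$ follows by considering $-M$. Finally, multiplying $D$ by a positive constant divides $\kappa$ by that constant. ∎

No change of scale turns one of the three formulas into another. For $C$ slightly better than chance, $M(C[0,\frac12])-M(C[\frac12,1])$ has the sign of $\kappa$. This sign says whether the measure suffers more from hidden positives or from mislabeled negatives.

Theorem 1 also describes when positive-unlabeled model selection is reliable, and it extends to measures that depend on prevalence.

**Corollary 1.**

(a) *A performance measure $M$ is convertible if and only if, for all $\alpha<\beta$, the inequality $M(C[\alpha,\beta])\le M(C'[\alpha,\beta])$ implies $M(C)\le M(C')$.*

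(b) *Let $M_\pi$, $0<\pi<1$, be performance measures. Suppose that $M_\alpha(C)$ and $M_c(C[\alpha,\beta])$ determine each other whenever $0<\alpha<\beta\le1$ and $0<c<1$. Then all $M_\pi$ are one-to-one functions of a single convertible measure.*

*Proof.* (a) The implication sends ties to ties, which is convertibility. The converse follows from Theorem 1, because (4) is increasing in $D$ and $h$ is nondecreasing.

(b) Write $C\sim_\pi C'$ when $M_\pi(C)=M_\pi(C')$. Given $0<\alpha<\alpha'<1$, put $c=(\alpha'-\alpha)/(1-\alpha)$, so that $C[\alpha,1][c,1]=C[\alpha',1]$. Three uses of the hypothesis give
$$C\sim_\alpha C'\iff C[\alpha,1]\sim_c C'[\alpha,1]\iff C[\alpha',1]\sim_c C'[\alpha',1]\iff C\sim_{\alpha'}C'.$$
So all the relations $\sim_\pi$ coincide, and $M_{1/2}$ has a one-to-one conversion whenever $\alpha>0$. The case $\alpha=0$ follows from $C[0,\beta][\frac12,1]=C[\frac\beta2,\beta]$. ∎

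### The case of measures that are linear at chance

We turn from the formulas to the measures that obey them. In the coordinates $s=(\gamma+\eta)/2$ and $y=\gamma-\eta$, an ROC curve is the graph of a 2-Lipschitz function $y_C(s)$ that vanishes at $0$ and $1$. We have $\mathrm{AUC}=\frac12+\int_0^1y_C\,ds$, and (1) becomes
$$(s,y)\mapsto\big(s+\tau y,\ (\beta-\alpha)y\big),\qquad \tau=\tfrac12(\alpha+\beta-1). \tag{5}$$
For $\eta\le\gamma$, let $V(\eta,\gamma)$ be the two-segment curve with vertex $(\eta,\gamma)$. The perfect curve is $V(0,1)$, and $V(\eta,\gamma)=V(0,1)[\eta,\gamma]$.

We call $M$ *linear at chance* if there is a nonzero signed Radon measure $\mu$ on $(0,1)$, with $\int s(1-s)\,d|\mu|<\infty$, such that for every $C$
$$\lim_{\lambda\downarrow0}\frac{M(C_\lambda)}{\lambda}=L(C):=\int y_C\,d\mu .$$
Many familiar measures on concave curves have this property:

- For sensitivity at a fixed false positive rate, $\mu$ is a point mass.
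- For a partial AUC, $\mu$ is Lebesgue measure on a subinterval.
- For AUC-PR at prevalence $\pi$, $d\mu=\pi(1-\pi)\,ds/s$.
- For the area under the curve with a positive continuous weight $w$, $d\mu=w(s,s)\,ds$.

**Theorem 2.** *Let $\mathcal C$ consist of all ROC curves, or of all concave ones. A performance measure $M$ that is linear at chance is convertible if and only if $M$ or $-M$ equals $h(2\,\mathrm{AUC}-1)$ for a scale $h$.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, let $K(s,t)=\min(s,t)(1-\max(s,t))$. A two-segment curve with vertex at $(s,y)$ has
$$L=\frac{y}{s(1-s)}\int K(s,t)\,d\mu(t). \tag{6}$$
The second distributional derivative of this integral with respect to $s$ is $-\mu$. So $L$ is nonzero on some concave two-segment curve. Replacing $M$ by $-M$ if necessary, we may assume that it is positive there.

Write $M=h\circ D$ as in Theorem 1. Since $L(C)=\lim h(\lambda D(C))/\lambda$, the right derivative $h'(0+)$ exists and is positive, and $L=h'(0+)D$ on $\{D>0\}$. Contamination preserves signs, so this set contains the perfect curve. After rescaling $M$ and $D$, we have $L(V(0,1))=1$ and $L=D$ on $\{D>0\}$. Thus $L$ obeys (4) on that set, with some $|\kappa|\le1$.

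Put $\ell(s)=1+\kappa(2s-1)$. Applying (4) to the perfect curve and comparing with (6) gives
$$\int K(s,t)\,d\mu(t)=\frac{s(1-s)}{\ell(s)}.$$
Differentiating twice shows that $\mu$ has density
$$p(s)=\frac{2(1-\kappa^2)}{\ell(s)^3}.$$
Since $\mu\ne0$, we have $|\kappa|<1$ and $p>0$. Hence $L>0$, and therefore $D>0$, on every concave curve other than the diagonal.

For such a curve, $L(C)$ is the integral of $p$ over the region between the diagonal and $C$. Changing variables by (5) turns (4) into
$$\int_0^1\!\!\int_0^{y_C(s)}p(s+\tau y)\,dy\,ds=\frac{L(C)}{1+2\kappa\tau L(C)},\qquad|\tau|<\tfrac12 .$$
Differentiate at $\tau=0$ and use $p'=-6\kappa p/\ell$. This gives
$$3\kappa\int_0^1\frac{p}{\ell}\,y_C^2\,ds=2\kappa\,L(C)^2 .$$

If $\kappa\neq0$, the linear functional $L$ therefore equals a Hilbert norm on the convex set of functions $y_C$ of concave curves. Any two of these functions then give equality in the triangle inequality, so they are proportional. This fails for two-segment curves with vertices at different values of $s$. Hence $\kappa=0$, $p\equiv2$, and $L=2\,\mathrm{AUC}-1$.

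This proves the theorem for concave curves. If $\mathcal C$ contains all curves, then $L<0$ on some curve. So $h'(0-)$ also exists and is positive, and $D$ is a positive multiple of $L$ on $\{D<0\}$. Since $L=0$ on $\{D=0\}$, the conclusion follows. ∎

The linearity assumption cannot be dropped. For any $|\kappa|<1$, the maximum of $(\gamma-\eta)/(1+\kappa(\gamma+\eta-1))$ along the curve obeys (4). For $\kappa=0$ this is the Youden index.

### The case of the area under the pr-rc curve

The results so far concern formulas that work for all $\alpha$ and $\beta$. They leave open that AUC-PR has a formula for particular parameters, or is nearly determined by its reported value. We now answer both questions.

The AUC-PR at prevalence $\pi\in(0,1)$ is
$$A_\pi(C)=\int_C\frac{\pi\gamma}{\pi\gamma+(1-\pi)\eta}\,d\gamma .$$
For a two-segment curve with $\eta<\gamma$, put $x=\pi\gamma+(1-\pi)\eta$ and $\theta=(1-\gamma)/(1-x)$. Direct integration gives
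$$A_\pi(V(\eta,\gamma))=\pi\Big(\frac{\gamma^2}{x}+\theta(1-\gamma)+\theta(1-\theta)\ln\frac1x\Big). \tag{7}$$

**Theorem 3.** *Fix $\alpha<\beta$, $c$ and $\pi$. Let $A^{pu}(C)=A_c(C[\alpha,\beta])$, and let $C$ range over concave ROC curves.*

(a) *$A_\pi$ is a function of $A^{pu}$ if and only if $\beta=1$ and $\pi=\bar\pi$. In that case $A_\pi=(\pi/c)A^{pu}$. In particular, there is never a direct conversion for $\pi=\alpha$.*

(b) *Suppose that $\pi\le\bar\pi$, and exclude the case in (a). For every $a$ with $c<a<A^{pu}(V(0,1))$ there are unique $\eta_a,\gamma_a\in(0,1)$ with*
$$A^{pu}(V(\eta_a,1))=A^{pu}(V(0,\gamma_a))=a .$$
*The true values compatible with $a$ form exactly the nondegenerate interval*
$$\{A_\pi(C):A^{pu}(C)=a\}=\big[\,A_\pi(V(\eta_a,1)),\ A_\pi(V(0,\gamma_a))\,\big].$$

Part (b) covers both $\pi=\alpha$ and $\pi=\bar\pi$. The two omitted extreme values of $a$ are attained only by the diagonal and by the perfect curve.

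*Proof.* Let $R(C)$ be the region between the diagonal and $C$. Differentiating precision with respect to $\eta$ gives
$$A_\pi(C)=\pi+\iint_{R(C)}w,\qquad w=\frac{\pi(1-\pi)\gamma}{(\pi\gamma+(1-\pi)\eta)^2}.$$
Applying this at prevalence $c$ and changing variables by (1) gives
$$A^{pu}(C)=c+\iint_{R(C)}w^{pu},\qquad w^{pu}=\frac{(\beta-\alpha)c(1-c)(\beta\gamma+(1-\beta)\eta)}{(\bar\pi\gamma+(1-\bar\pi)\eta)^2}.$$
Both weights are positive and integrable. Their ratio depends only on $z=\eta/\gamma$:
$$\frac{w}{w^{pu}}=Q(z)=\frac{\text{const}}{\beta+(1-\beta)z}\left(\frac{\bar\pi+(1-\bar\pi)z}{\pi+(1-\pi)z}\right)^2 .$$
The rational function $Q$ is constant exactly when $\beta=1$ and $\pi=\bar\pi$. In that case the true precision is $\pi/c$ times the reported precision at every recall, which gives the formula in (a).

Otherwise choose $z_1,z_2\in(0,1)$ with $Q(z_1)\ne Q(z_2)$. Consider the curves
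$$\gamma=\sqrt\eta+t_1b_1(\eta)+t_2b_2(\eta),$$
where $b_i\ge0$ is a smooth bump supported near $z_i^2$. For small $(t_1,t_2)$ these are concave ROC curves. In the Jacobian of $(t_1,t_2)\mapsto(A_\pi,A^{pu})$ at zero, the ratio of the two entries of column $i$ is a weighted average of $Q$ near $z_i$. For narrow bumps the two ratios differ, so the Jacobian is nonsingular. The image therefore contains an open set, and $A_\pi$ is not a function of $A^{pu}$.

Under the assumptions of (b), $Q$ is strictly decreasing. If $A^{pu}(C)=A^{pu}(C')$, then for any $z_0\in[0,1]$
$$A_\pi(C)-A_\pi(C')=\iint\big(\mathbf 1_{R(C)}-\mathbf 1_{R(C')}\big)\big(Q(z)-Q(z_0)\big)\,w^{pu}.$$
For $C\ne C'$, this difference is strictly positive whenever
$$R(C)\setminus R(C')\subset\{z\le z_0\}\quad\text{and}\quad R(C')\setminus R(C)\subset\{z\ge z_0\}. \tag{8}$$

The families $V(\eta,1)$ and $V(0,\gamma)$ each pass between the diagonal and the perfect curve through strictly nested regions. Hence $\eta_a$ and $\gamma_a$ exist and are unique. Now let $A^{pu}(C)=a$.

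For the lower bound, $R(V(\eta_a,1))$ is the entire part of the triangle $0\le\eta\le\gamma\le1$ with $z\ge\eta_a$. So (8) holds with $C'=V(\eta_a,1)$ and $z_0=\eta_a$. Taking $C=V(0,\gamma_a)$ here also shows that the interval is nondegenerate.

For the upper bound, let $C\ne V(0,\gamma_a)$, and view $C$ as a concave function of $\eta$. The difference $C(\eta)-\gamma_a-(1-\gamma_a)\eta$ is concave and vanishes at $1$, so it is nonnegative exactly on an interval $[\eta_0,1]$. Neither region can contain the other, because their values of $A^{pu}$ agree. Hence $0<\eta_0<1$.

Put $z_0=\eta_0/C(\eta_0)$. Concavity gives $C(\eta)\ge\eta/z_0$ for $\eta\le\eta_0$ and $C(\eta)\le\eta/z_0$ for $\eta\ge\eta_0$. This is (8) for the ordered pair $(V(0,\gamma_a),C)$.

Finally, for each $\gamma\in[\gamma_a,1]$, the value $A^{pu}(V(\eta,\gamma))$ decreases strictly in $\eta$, from at least $a$ to $c$. It is jointly continuous, so it equals $a$ at a unique $\eta$ that depends continuously on $\gamma$. This path joins the two extreme curves, and $A_\pi$ takes every intermediate value along it. ∎

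Exact recovery therefore requires reporting something else. Assume from now on that $\alpha>0$. A *report of size $k$* is a map from positive-unlabeled ROC curves to $\mathbb R^k$ that does not depend on $(\alpha,\beta)$. We require it to be continuous, in the Hausdorff distance, on the curves that can arise from any one pair $(\alpha,\beta)$. A report *recovers* a measure if the true value is a function of the report and of $(\alpha,\beta,c)$.

For $\pi=\alpha$ let $x=\eta^{pu}$, and for $\pi=\bar\pi$ let $x=c\gamma^{pu}+(1-c)\eta^{pu}$. In both cases $x$ is observable, equals $\pi\gamma+(1-\pi)\eta$, and parametrizes the curve. Define
$$m_j=\int_0^1\Big(\frac{\gamma^{pu}-\eta^{pu}}{x}\Big)^j dx,\qquad j=1,2 .$$

**Theorem 4.** *Let the target prevalence be either $\pi=\alpha$ or $\pi=\bar\pi$.*

(a) *The report $(m_1,m_2)$ recovers AUC-PR for every ROC curve:*
$$A_\pi(C)=\pi\Big(1+r\,m_1+\frac{r^2}{2}\,m_2\Big),\qquad r=\frac{1-\pi}{\beta-\alpha}. \tag{9}$$

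(b) *No report of size one recovers AUC-PR, even for concave curves.*

(c) *In contrast, for $0<\eta_0<1$, no report of finite size recovers the partial AUC $\int_0^{\eta_0}\gamma\,d\eta$, even for concave curves and clean labels.*

*Proof.* Write $e(x)=\gamma^{pu}-\eta^{pu}=(\beta-\alpha)(\gamma-\eta)$. This function is Lipschitz and vanishes at $0$ and $1$. For fixed $(\alpha,\beta)$, the ratio $e/x$ is bounded uniformly over curves, so $m_1$ and $m_2$ are continuous. The true rates are
$$\gamma=x+re(x),\qquad\eta=x-\frac{\pi}{\beta-\alpha}\,e(x). \tag{10}$$

(a) Precision equals $\pi\gamma/x$, so
$$A_\pi=\pi\int_0^1(1+re/x)(1+re')\,dx .$$
We have $\int e'\,dx=0$. Integration by parts gives $\int ee'/x\,dx=\frac12\int e^2/x^2\,dx$, with vanishing boundary terms. Expanding the product gives (9).

(b) Fix $\alpha$, and take the two values $\beta=1$ and some $\beta\in(\alpha,1)$. They give different values of $r$. Let $e(x)=x(1-x)(t_1+t_2x)$, with $t_1>0$ small and $t_2$ near zero. For both values of $\beta$, (10) defines a concave ROC curve, and the two curves have the same positive-unlabeled image. By (9), their two true areas determine
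$$m_1=\frac{t_1}2+\frac{t_2}6,\qquad m_2=\frac{t_1^2}3+\frac{t_1t_2}6+\frac{t_2^2}{30}.$$
The Jacobian determinant at $t_2=0$ is $-t_1/36$, so these values determine $(t_1,t_2)$ on a small disc. A report of size one would be a continuous injection of that disc into $\mathbb R$, which is impossible.

(c) Take $\beta=1$, $x=\eta^{pu}$, and $0<\alpha_1<\dots<\alpha_n<1$, and put $k_i=\alpha_i/(1-\alpha_i)$. For small $\varepsilon>0$, the function $e(x)=\varepsilon x(1-x)$ comes from a concave true curve under every $\alpha_i$. The solutions $x_i$ of $x-k_ie(x)=\eta_0$ increase strictly with $i$. By (10), the partial AUC under $\alpha_i$ is
$$\frac{\eta_0^2}2+\frac1{1-\alpha_i}\Big(\int_0^{x_i}e\,dx-\frac{k_i}2\,e(x_i)^2\Big).$$

Add $\sum_jt_jb_j$ to $e$, where $b_j$ is a smooth bump of integral one supported inside $(x_{j-1},x_j)$, and $x_0=0$. For small $t$ this preserves concavity and monotonicity, and leaves every $x_i$ and $e(x_i)$ unchanged. It changes the $i$th partial AUC by $(t_1+\dots+t_i)/(1-\alpha_i)$. A recovering report is thus injective on an $n$-dimensional ball. By invariance of domain its size is at least $n$, and $n$ is arbitrary. ∎

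## Examples and results

The first classifier of the Introduction has the curve $V(0,\frac12)$. At $\pi=\alpha=0.1$ its true AUC-PR is 0.601. The table shows the value it would report in three settings, and the interval that Theorem 3 assigns to that value. All entries follow from (7).

| $\beta$ | $c$ | Reported AUC-PR | Compatible true values |
|---|---|---|---|
| 1 | 1/11 | 0.329 | [0.490, 0.601] |
| 0.75 | 1/11 | 0.249 | [0.498, 0.601] |
| 1 | 1/2 | 0.765 | [0.326, 0.601] |

The midpoint of the interval is the best direct conversion in the worst case. In the last row, every direct conversion errs by more than 0.13 on some concave curve.

The two-number report has no such error. The second classifier has the curve $V(\frac19,1)$. With clean labels its positive-unlabeled curve is $V(\frac15,1)$, which gives $m_1=\ln5$ and $m_2=8-2\ln5$. Here $r=1$, and (9) returns the true value $0.1\,(1+\ln5+4-\ln5)=0.5$.

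## Related work

### Evaluation under contaminated labels

The model (1) is the mutual contamination model of Scott, Blanchard, and Handy (2013), who observed that it transforms likelihood ratios by a fractional linear map. Menon et al. (2015) derived affine conversions for the balanced error and the AUC, and singled out the balanced error among threshold measures by the requirement that the conversion be affine. Theorem 1 makes no assumption on the form of the conversion and also covers measures of whole curves.

Ramola, Jain, and Radivojac (2019) give corrections for accuracy, the F-measure and the Matthews correlation at the pooled prevalence. Corollary 1(b) concerns the prevalence $\alpha$, whereas Theorems 3 and 4 treat both conventions.

For clean labels selected completely at random, precision at the pooled prevalence is a constant multiple of the observed precision. This follows from Elkan and Noto (2008), and the consequence for average precision appears in arXiv:2612.28197. Theorem 3(a) shows that this known case is the only one. Claesen et al. (2015) bound the true ROC and pr-rc curves using the full ranking. Their bounds reflect sampling error, whereas the interval in Theorem 3 reflects the information lost by keeping one number. Su, Yuan, and Zhu (2013) express average precision as an integral over the fraction of examples flagged, and evaluate it on two-segment curves. Equation (7) and the starting point of (9) are theirs.

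### Invariance and functional equations

Chen et al. (2026) characterize a Gram determinant score by the invariance of its rankings under an unknown observation channel. Their result concerns functions of finite joint distributions and does not classify conversion formulas.

The maps (2) generate the orientation-preserving affine group of the line. Theorem 1 is thus a relative of Lie's classification of local group actions in one dimension (Olver 1995). Here smoothness and invertibility are not assumed. The equation in Step 3 is a local form of the equation of Gołąb and Schinzel (1959). The comparison (8) is the exchange argument of the Neyman–Pearson lemma.

## Conclusions

Up to a change of scale and an exchange of the classes, the two direct conversions of Jain, White, and Radivojac (2017) are the only ones. Among curve summaries that are linear at chance, convertibility characterizes the AUC. For concave curves, a reported AUC-PR generally confines the true value only to an interval, which we determined exactly.

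We therefore suggest reporting $m_1$ and $m_2$ alongside the positive-unlabeled AUC-PR. They require no knowledge of the class prior or the noise, and they allow the true area to be computed once those become available. Our results concern population values. The estimation of $m_1$ and $m_2$ from finite samples remains to be analyzed.

## References

Chen, Y.; Feng, S.; Kattuman, P.; and Yu, F.-Y. 2026. Data reliability scoring. In *ACM Conference on Economics and Computation*. arXiv:2510.17085.

Claesen, M.; Davis, J.; De Smet, F.; and De Moor, B. 2015. Assessing binary classifiers using only positive and unlabeled data. arXiv:1504.06837.

Elkan, C., and Noto, K. 2008. Learning classifiers from only positive and unlabeled data. In *KDD*.

Gołąb, S., and Schinzel, A. 1959. Sur l'équation fonctionnelle $f[x+yf(x)]=f(x)f(y)$. *Publicationes Mathematicae Debrecen* 6.

Jain, S.; White, M.; and Radivojac, P. 2017. Recovering true classifier performance in positive-unlabeled learning. In *AAAI*. arXiv:1702.00518.

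Menon, A. K.; van Rooyen, B.; Ong, C. S.; and Williamson, R. C. 2015. Learning from corrupted binary labels via class-probability estimation. In *ICML*, 125–134.

Olver, P. J. 1995. *Equivalence, Invariants, and Symmetry*. Cambridge University Press.

Ramola, R.; Jain, S.; and Radivojac, P. 2019. Estimating classification accuracy in positive-unlabeled learning: characterization and correction strategies. In *Pacific Symposium on Biocomputing*.

*Reliable model selection for positive-unlabeled learning, under label bias and class imbalance.* 2026. arXiv:2612.28197.

Scott, C.; Blanchard, G.; and Handy, G. 2013. Classification with asymmetric label noise: consistency and maximal denoising. In *COLT*.

Su, W.; Yuan, Y.; and Zhu, M. 2013. Threshold-free evaluation of medical tests for classification and prediction: average precision versus area under the ROC curve. arXiv:1310.5103.
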